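# When Is the Two-Stage Posterior of Electrical Impedance Tomography a Bayesian Posterior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage method of Abhishek, Arya and Gupta for Electrical Impedance Tomography (EIT) pushes a Gaussian posterior for the Dirichlet-to-Neumann (DtN) operator through a reconstruction map. The outcome is a Bayesian posterior for a transformed forward map. We ask whether the physical forward map can take its place. We work in the unit ball of $\mathbb R^d$, with white noise of level $\varepsilon$ and Sobolev conductivities equal to one outside a concentric ball of radius $\rho$.

For $d\ge3$ and every $\rho$, consider any Gaussian posterior that contracts uniformly at rate $\varepsilon^\theta$, with $\theta$ close enough to one. Its draws stay at distance $c\,\varepsilon\log^{d-1}(1/\varepsilon)$ from the DtN operators of all conductivities with this support and fixed ellipticity bounds. This order is sharp. For every injective reconstruction map into that class, the two-stage posterior and the true posterior for the same prior become mutually singular. For $d\ge2$ and any given $\theta\in(0,1)$, the same holds for every larger interior support if $\rho$ is close to one. For small $\rho$, in contrast, we construct a Gaussian prior and an injective reconstruction map for which the two posteriors merge in total variation. This map adds a vanishingly small smooth perturbation outside the original support.

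## 1 Introduction

EIT seeks the conductivity $\sigma$ of a body from voltages and currents on its surface. In the statistical formulation of Abraham and Nickl [2], one observes
$$Y=G(\sigma)+\varepsilon W,\qquad G(\sigma)=\Lambda_\sigma-\Lambda_1,$$
where $\Lambda_\sigma$ is the DtN operator and $W$ is white noise on a space of Hilbert–Schmidt operators. A prior $\pi$ on conductivities gives the posterior
$$\frac{d\pi(\cdot\mid Y)}{d\pi}(\sigma)\propto\exp\Big(\frac{\langle Y,G(\sigma)\rangle}{\varepsilon^2}-\frac{\|G(\sigma)\|^2}{2\varepsilon^2}\Big).\tag{1.1}$$
Since $G$ is nonlinear, this measure is usually explored by MCMC, which solves the PDE at every step.

Koers, Szabó and van der Vaart [11] introduced a cheaper procedure, and Abhishek, Arya and Gupta [1] adapted it to EIT. One places a Gaussian prior $\Pi$ on the operator $v=G(\sigma)$, computes its posterior in closed form, and applies a reconstruction map $\mathcal R$ to the draws. For a prior of rank $R$ with truncation error $b_R$, the first stage contracts at rate $\varepsilon\sqrt R+b_R$ under the assumptions of [1, Theorem 3.7]. For injective $\mathcal R$, the output is the posterior for the prior $\mathcal R_\#\Pi$ and the *transformed* forward map $\mathcal R^{-1}$ [1, Theorem 3.1].

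The natural improvement of the last statement would replace $\mathcal R^{-1}$ by $G$. This is automatic for priors carried by the range of the forward map [11, Section 2]. That range is bounded here, so it carries no Gaussian measure other than a point mass. However, only the posterior draws matter, and they only need to be fitted below the noise level. The question is therefore quantitative.

Known results on the range of $G$ do not settle it. For $d\ge3$, the boundary operators of distinct $W^{2,\infty}$ conductivities differ by an operator of infinite rank [3], but this does not bound distances. In the other direction, the mean DtN operator of a random radial potential can be a DtN operator [6]. Put $L=\log(1/\varepsilon)$. Following the covering estimate of Mandache [13], Sarieddine and Jimenez [14] place the $\varepsilon$-entropy of the range, for bounded measurable conductivities, between $cL^{d+1}$ and $CL^{2d-1}$. Their upper bound has the same order as the entropy of a ball in the linear space on which a Gaussian prior would be placed, so it gives no obstruction. They also show that the derivative of $G$ at $\sigma=1$ has only $\asymp L^d$ singular values above $\varepsilon$. For $d\ge3$ this is too few to fit noise in $\asymp L^{2d-2}$ directions.

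**Contributions.** We treat concentric balls, with the true conductivity equal to one outside $B_\rho$.

1. **A lower bound for all Gaussian priors (Theorem 3.5).** Let $d\ge3$. Suppose the first stage contracts uniformly at rate $\varepsilon^\theta$, with $\theta$ close enough to one. Then its draws lie at distance at least $c\varepsilon L^{d-1}$ from the range of $G$, even if measurable conductivities with fixed ellipticity bounds and slightly larger support are allowed. For every injective $\mathcal R$ into that class, the two-stage posterior and (1.1) become mutually singular. For $d\ge2$ and any fixed $\theta\in(0,1)$, the same holds with any larger interior support once $\rho$ is close to one.

2. **An example in which the improvement holds (Theorem 4.8).** Let $d\ge2$ and let $\rho$ be small. We construct a Gaussian prior with rate $\varepsilon L^{d-1}$ and an injective $\mathcal R$ that fits its posterior draws to accuracy $\varepsilon^{3/2}$. The two posteriors then merge. The reconstructions leave the original class only by a perturbation supported in $B_{1/2}$, whose $C^\alpha$ norm is smaller than every power of $1/L$.

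Section 2 fixes the model. Sections 3 and 4 prove the two results, and Section 5 discusses their scope.

## 2 The imaging inverse problem

### 2.1 Electrical Impedance Tomography

Let $D$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let $B_\rho$ be the concentric ball of radius $\rho<1$. Fix an integer $\alpha>d/2$ and $m\in(0,1)$ with $\|1\|_{H^\alpha(D)}<1/m$. The true conductivity belongs to the class used in [1],
$$\Sigma_\rho=\{\sigma\in C(D):\ \sigma\ge m,\ \ \sigma=1\text{ outside }B_\rho,\ \ \|\sigma\|_{H^\alpha}\le1/m\}.$$
Fix any $M$ such that $2/M\le\sigma\le M/2$ on these classes. Reconstructions may belong to
$$\mathcal E_\rho=\{\sigma\in L^2(D):\ 1/M\le\sigma\le M,\ \ \sigma=1\text{ outside }B_\rho\}.$$
The constants $c,C$ never depend on $\varepsilon$, on the prior, or on polynomial degrees.

Let $(\phi_j)$ be the real spherical harmonics of degrees $l_j\ge1$, orthonormal in $L^2(\partial D)$ and extended as homogeneous harmonic polynomials. We identify the operator space $\mathbb H$, called $\mathbb H_0$ in [1], with the square-summable matrices in this basis.

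For $\Omega\in\{D,\mathbb R^d\}$, let $\Gamma^\Omega$ be the orthogonal projection of $L^2(\Omega)^d$ onto the closure of $\nabla C_c^\infty(\Omega)$. For a ball $U\subset D$, write $\|u\|_U=\|\nabla u\|_{L^2(U)}$. Suppose that $h$ vanishes outside $U$, that $1/M\le1+h\le M$, and that $u,u'$ are harmonic in $U$. By the Lax–Milgram lemma, the equation
$$E+\Gamma^\Omega(hE)=\nabla u$$
has a unique solution $E=E_h^\Omega u$ in $L^2(U)^d$. Define the symmetric form
$$T_h^\Omega(u,u')=\int h\,E^\Omega_hu\cdot\nabla u'.$$
The resolvent identity gives
$$(T^\Omega_{h+g}-T^\Omega_h)(u,u')=\int g\,E^\Omega_{h+g}u\cdot E^\Omega_hu',\qquad (dT_h^\Omega g)(u,u')=\int g\,E^\Omega_hu\cdot E^\Omega_hu'.\tag{2.1}$$
Relative to $\|\cdot\|_U$, both $E_h^\Omega$ and $dT_h^\Omega$ are bounded and Lipschitz in $h\in L^\infty$, with constants depending only on $M$. We omit the superscript when $\Omega=\mathbb R^d$.

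We have $G(1+h)_{jk}=T^D_h(\phi_j,\phi_k)$ and $\|\phi_j\|_{B_\rho}^2=l_j\rho^{2l_j+d-2}$. Hence
$$|G(\sigma)_{jk}|\le C\sqrt{l_jl_k}\,\rho^{l_j+l_k},\qquad\sigma\in\mathcal E_\rho.\tag{2.2}$$
Let $\mathbb V_N\subset\mathbb H$ consist of the symmetric matrices supported on $l_j,l_k\le N$. Its dimension is $\asymp N^{2d-2}$.

### 2.2 The two posteriors

Let $\Pi=N(w,\mathsf C)$ be any Gaussian measure on $\mathbb H$, possibly degenerate and dependent on $\varepsilon$. In the model $Y=v+\varepsilon W$, its posterior is [10]
$$\Pi(\cdot\mid Y)=N\big(w+\mathsf K(Y-w),\,\varepsilon^2\mathsf K\big),\qquad\mathsf K=\mathsf C(\mathsf C+\varepsilon^2)^{-1},\quad0\le\mathsf K\le I.$$
A reconstruction map is a Borel map $\mathcal R$ from a set of full $\Pi$-measure into some $\mathcal E_{\rho_1}$. We compare
$$\Pi^{\rm two}_Y=\mathcal R_\#\Pi(\cdot\mid Y)$$
with $\Pi^{\rm true}_Y$, the posterior (1.1) for $\pi=\mathcal R_\#\Pi$. Total variation distances take values in $[0,1]$.

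We say that the first stage *contracts uniformly at rate $\varepsilon^\theta$* if
$$\sup_{\sigma_0\in\Sigma_\rho}\mathbb E_{\sigma_0}\,\Pi\big(\|v-G(\sigma_0)\|>\varepsilon^\theta\mid Y\big)\le\tfrac14.\tag{C$_\theta$}$$

**Remark 1.** Take $N=\lceil3L/\log(1/\rho)\rceil$ and let $\Pi$ be standard Gaussian on $\mathbb V_N$. By (2.2), $G(\sigma_0)$ is within $\varepsilon^2$ of $\mathbb V_N$ for small $\varepsilon$. A posterior draw therefore satisfies
$$\mathbb E\|v-G(\sigma_0)\|^2\le C\varepsilon^4+2\varepsilon^2\dim\mathbb V_N\le C\varepsilon^2L^{2d-2}.$$
This prior satisfies (C$_\theta$) for every $\theta<1$ and all small $\varepsilon$.

## 3 A Lower Bound for the Linear Method

The posterior mean is affine in the data, so a Gaussian prior has to accommodate linear combinations of DtN operators. We exhibit a band of matrix entries that these combinations fill, while the operators themselves are described there by far fewer parameters.

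### 3.1 Gaussian priors on the space of shifted DtN operators

**Lemma 3.1.** *There is $p>0$ such that, for all large $n$ and all $A\in\mathbb V_n$,*
$$\sup_{\sigma\in\Sigma_\rho}|\langle G(\sigma),A\rangle|\ge n^{-p}\max_{j,k}\rho^{l_j+l_k}|A_{jk}|.$$

*Proof.* Put $\beta(x,y)=\sum A_{jk}\nabla\phi_j(x)\nabla\phi_k(y)^T$ and normalize so that $\sup_{B_\rho\times B_\rho}|\beta|=1$. Orthogonality gives $|A_{jk}|\,\|\phi_j\|_{B_\rho}\|\phi_k\|_{B_\rho}\le C$. It thus suffices to bound the supremum in the lemma below by a negative power of $n$.

By Markov's inequality for polynomials, $\beta$ is $Cn^2$-Lipschitz. Choose $x_1,x_2\in B_\rho$ with $|\beta(x_1,x_2)|\ge1/2$, at distance at least $cn^{-2}$ from each other and from $\partial B_\rho$.

Off the diagonal, $\Gamma^D$ has kernel $\gamma=\nabla_x\nabla_y\mathsf G$, where $\mathsf G$ is the Green function of $D$. We have $|\gamma|\ge c$ on $B_\rho\times B_\rho$. Indeed, if $d\ge3$ and $e\perp x,y$ is a unit vector, then $e^T\gamma e$ is a positive constant times
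$$|x-y|^{-d}-\big(|x-y|^2+(1-|x|^2)(1-|y|^2)\big)^{-d/2}.$$
If $d=2$, then $|\partial_x\partial_y\mathsf G|=(4\pi|x-y|^2)^{-1}$ in complex notation.

For $\psi_1,\psi_2\in C_c^\infty(D)$ with $|\psi_i|\le1/4$, put
$$h_i=\psi_i\Big(\frac{\cdot-x_i}{s}\Big),\qquad P_i=\int|\widehat\psi_i(\xi)|^2\frac{\xi\xi^T}{|\xi|^2}\,d\xi,$$
where $s\ll n^{-2}$ and the Fourier transform is unitary. The Neumann series shows that
$$f(t_1,t_2)=\sum A_{jk}T^D_{t_1h_1+t_2h_2}(\phi_j,\phi_k)$$
is holomorphic and bounded by $Cn^{2d}$ for $|t_i|\le2$. Its coefficient $f_{22}$ of $t_1^2t_2^2$ comes from the six words $-h_{i_1}\Gamma^Dh_{i_2}\Gamma^Dh_{i_3}\Gamma^Dh_{i_4}$ containing each index twice.

The two end fields contribute a factor $O(n^Cs^d)$, and so does every change of index. Words with at least two changes therefore contribute $O(n^Cs^{3d})$. In the two remaining words, freeze the end fields and $\gamma$ at $x_1,x_2$. Between equal indices, replace $\Gamma^D$ by $\Gamma$; their difference has a bounded kernel on $B_\rho\times B_\rho$. The fields $\nabla\phi_j/\|\phi_j\|_{B_\rho}$, the kernel $\gamma$ near $(x_1,x_2)$, and their derivatives are bounded by $n^C$. We obtain
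$$f_{22}=-2s^{2d}\big\{\beta(x_1,x_2):P_1\gamma(x_1,x_2)P_2+O(n^Cs)\big\},$$
where the colon is the Frobenius product.

Rapidly oscillating bumps show that the possible $P_i$ span the symmetric matrices. Fix a finite spanning list. For nonzero matrices $\beta,\gamma$, the expression $\beta:P_1\gamma P_2$ cannot vanish on the whole list, since for $P_1=aa^T$ and $P_2=bb^T$ it equals $(a^T\beta b)(a^T\gamma b)$. By compactness, some choice from the list makes its modulus at least $c|\beta||\gamma|$. Taking $s$ to be a sufficiently negative power of $n$ gives $|f_{22}|\ge cs^{2d}$.

The second difference of $f$ in both variables, with step $t$, is $4t^4(f_{22}+O(n^{2d}t))$. Take $t$ to be a sufficiently negative power of $n$. Then the nine conductivities involved lie in $\Sigma_\rho$, and one of them has $|f|\ge ct^4s^{2d}$. ∎

**Lemma 3.2.** *Let $0<\theta'<\theta<1$ and $n=\lfloor\theta'L/\log(1/\rho)\rfloor$. For small $\varepsilon$, condition* (C$_\theta$) *implies $\langle A,\mathsf KA\rangle\ge\|A\|^2/2$ for every symmetric $A$ supported on $l_j+l_k\le n$.*

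*Proof.* Under $\sigma_0$, the unconditional law of a posterior draw is symmetric about $w+\mathsf K(G(\sigma_0)-w)$. A ball of probability greater than $1/2$ contains this centre. Hence $\|(I-\mathsf K)(G(\sigma_0)-w)\|\le\varepsilon^\theta$. Subtracting the case $\sigma_0=1$ gives
$$\|(I-\mathsf K)G(\sigma)\|\le2\varepsilon^\theta,\qquad\sigma\in\Sigma_\rho.$$
Let $\|A\|=1$, and let $A'$ be the projection of $(I-\mathsf K)A$ onto $\mathbb V_{\lceil CL\rceil}$. For large $C$, (2.2) gives $|\langle G(\sigma),A'\rangle|\le3\varepsilon^\theta$. Lemma 3.1 then gives $|A'_{jk}|\le CL^p\varepsilon^{\theta-\theta'}$ for $l_j+l_k\le n$. Thus $\langle A,(I-\mathsf K)A\rangle=\langle A,A'\rangle\to0$ uniformly in $A$. ∎

### 3.2 A parametrization of the range of the forward map

We use the following result of Hauck, Ma and Peterseim [9, Theorem 1]. Let $\sigma$ be measurable and uniformly elliptic on a cube $\omega^*$, and let $\omega$ be the concentric cube with one third of its side. For each $\nu$ there is a space $X$ of dimension at most $\nu$ such that every solution of $\nabla\cdot\sigma\nabla u=0$ in $\omega^*$ satisfies
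$$\inf_{z\in X}\|\nabla(u-z)\|_{L^2(\omega)}\le Ce^{-c\nu^{1/(d-1)}}\|\nabla u\|_{L^2(\omega^*)}.\tag{3.1}$$
The constants depend only on $d$ and the ellipticity bounds. The division into near and far blocks below follows the hierarchical matrix approach of Bebendorf and Hackbusch [5].

**Lemma 3.3.** *There is $C_0=C_0(d,M)$ with the following property. Let $0<\eta\le1/C_0$ and $0<\rho_1<1$. For large $n$ there is a polynomial map $\Phi:\mathbb R^q\to\mathbb H$ of degree at most three, with*
$$q\le C_0\,\eta^{2(d-1)/3}n^{2d-2},$$
*such that every $\sigma\in\mathcal E_{\rho_1}$ admits $t\in\mathbb R^q$ with*
$$|G(\sigma)_{jk}-\Phi(t)_{jk}|\le\rho_1^{l_j+l_k}e^{-\eta n},\qquad l_j,l_k\le n.$$

*Proof.* Constants in dimension counts will depend only on $d,M$. Constants in error terms may also depend on $\eta,\rho_1$.

For $f\in L^2(\partial D)$, let $u_f\in H_0^1(D)$ solve $\int_D\sigma\nabla u_f\cdot\nabla\varphi=\int_{\partial D}f\,\varphi(\rho_1\cdot)$ for all $\varphi\in H_0^1(D)$. The form
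$$S_\sigma(f,g)=\int_{\partial D}u_f(\rho_1\cdot)\,g$$
is symmetric and uniformly bounded. For $\sigma=1$ we have $u_{\phi_j}=c_{l_j}\phi_j$ in $B_{\rho_1}$, where $c_l=(\rho_1^{2-d-l}-\rho_1^l)/(2l+d-2)$. Subtracting the two weak formulations gives
$$G(\sigma)_{jk}=\frac{(S_1-S_\sigma)(\phi_j,\phi_k)}{c_{l_j}c_{l_k}}.$$
It is therefore enough to approximate $S_\sigma(\phi_j,\phi_k)$ within $O(e^{-2\eta n})$.

Put $\delta=\eta^{2/3}$. Partition $\partial D$ into the Voronoi cells $O_i$ of a maximal $\delta/2$-separated set. There are $J\le C\delta^{1-d}$ cells, each of diameter at most $\delta$. Call two cells *near* if their distance is at most $10\sqrt d\,\delta$, and *far* otherwise. There are at most $CJ$ near pairs.

On great circles, $\phi_j$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality, its Taylor polynomial of degree $\lceil20\delta n\rceil$ in geodesic coordinates approximates it on $O_i$ within $O(e^{-2\eta n})$. We may thus replace $1_{O_i}\phi_j$ by an element of a space $V_i\subset L^2(O_i)$, independent of $\sigma$, with $\dim V_i\le C(\delta n)^{d-1}$. For near pairs, we take all entries of $S_\sigma$ on $V_i\times V_{i'}$ as parameters.

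Now let $f$ be supported on cells far from $O_i$. Extend $u_f$ outside $D$ by $-u_f(x/|x|^2)$ and $\sigma$ by $|x|^{4-2d}\sigma(x/|x|^2)$. The extension solves a uniformly elliptic equation without source in the cube of half-side $6\rho_1\delta$ centred at a point of $\rho_1O_i$. By (3.1) and the Poincaré and trace inequalities, $u_f(\rho_1\cdot)|_{O_i}$ is within $O(e^{-2\eta n})\|f\|$ of a space $X_i\subset L^2(O_i)$ of dimension $\nu\le C(\eta n)^{d-1}$. This space depends on $\sigma$ but not on $f$.

By symmetry, both arguments in a far block may be projected onto the corresponding spaces $X_i$. The block then has the form $Z_i^TS_{ii'}Z_{i'}$, where $Z_i$ has size $\nu\times\dim V_i$ and $S_{ii'}$ has size $\nu\times\nu$. Take the entries of these matrices as further parameters. The total number is at most
$$C\big(\delta^{d-1}+\eta^{d-1}+(\eta/\delta)^{2d-2}\big)n^{2d-2}\le C_0\eta^{2(d-1)/3}n^{2d-2}.\qquad∎$$

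The next lemma is a standard use of sign patterns; see [12, 15].

**Lemma 3.4.** *There is an absolute $c_0>0$ such that, if $\Phi:\mathbb R^q\to\mathbb R^R$ is polynomial of degree at most three, $q\le c_0R$, and $\xi\sim N(0,I_R)$, then*
$$\mathbb P\big(\operatorname{dist}(\xi,\Phi(\mathbb R^q))\le\sqrt R/4\big)\le e^{-R/100}.$$

*Proof.* By Warren's theorem [15], in the form allowing zero signs [8], the coordinates of $\Phi$ take at most $(24eR/q)^q$ sign patterns. Fix a pattern. Count the indices with $\Phi_i>0$ and $\xi_i\le-1$, or with $\Phi_i\le0$ and $\xi_i\ge1$. This count is binomial with success probability greater than $0.158$, and each counted index contributes at least one to $\|\xi-\Phi\|^2$. By Hoeffding's inequality, the count is at most $R/16$ with probability at most $e^{-R/60}$. A union bound finishes the proof. ∎

### 3.3 Comparison of the posteriors

**Theorem 3.5 (Singularity of the two posteriors).** *Consider either of the following settings.*

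- *(i) $d\ge3$ and $\rho\in(0,1)$ is arbitrary. Then $\theta<1$ is taken close enough to $1$, and $\rho_1>\rho$ close enough to $\rho$.*
- *(ii) $d\ge2$ and $\theta\in(0,1)$ is arbitrary. Then $\rho$ is taken close enough to $1$, and $\rho_1\in[\rho,1)$ is arbitrary.*

*There are $c,\varepsilon_0>0$ such that the following statements hold for $\varepsilon<\varepsilon_0$ and every Gaussian prior satisfying* (C$_\theta$).

- *(a) For almost every $Y$ and every $z\in\mathbb H$,*
$$\Pi\big(\operatorname{dist}(v+z,\,G(\mathcal E_{\rho_1}))\le c\,\varepsilon L^{d-1}\mid Y\big)\le e^{-cL^{2d-2}}.$$
- *(b) For every injective reconstruction map into $\mathcal E_{\rho_1}$ and every $\sigma_0\in\Sigma_\rho$,*
$$\mathbb E_{\sigma_0}\|\Pi_Y^{\rm two}-\Pi_Y^{\rm true}\|_{TV}\ge1-L^{-1/3}.$$

*Proof.* (a) Put $a=\log(1/\rho)$ and $n=\lfloor\theta'L/a\rfloor$. Let $\mathbb B$ be the space of symmetric matrices supported on
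$$(1-\tau)n\le l_j+l_k\le n.$$
For $0<\tau\le1/2$ and large $n$, its dimension $R$ is at least $c_d\tau n^{2d-2}$. We choose $\tau$, $\theta'<\theta$ and $\eta\le1/C_0$ so that
$$C_0\eta^{2(d-1)/3}\le c_0c_d\tau,\qquad\rho_1^{(1-\tau)n}e^{-\eta n}=O(\varepsilon^{1+c}).\tag{3.2}$$

In setting (i), take $\theta=1-\tau$, $\theta'=1-2\tau$, $\rho_1=\rho^{1-\tau}$ and $\eta=6a\tau$. The first condition holds for small $\tau$ because $2(d-1)/3>1$. The second holds because
$$(1-2\tau)\big((1-\tau)^2+6\tau\big)>1\quad\text{for }0<\tau<1/4.$$
Larger $\theta$ and smaller $\rho_1$ are then covered as well. In setting (ii), take $\tau=1/2$, $\theta'=\theta/2$ and $\eta=4a/\theta$. Then $e^{-\eta n}=O(\varepsilon^2)$, and the first condition holds for small $a$.

Let $P$ be the projection onto $\mathbb B$. By Lemma 3.3 and (3.2), $PG(\mathcal E_{\rho_1})$ lies within $o(\varepsilon)$ of $P\Phi(\mathbb R^q)$, with $q\le c_0R$. By Lemma 3.2, the posterior covariance of $Pv$ is at least $\varepsilon^2I/2$. We can thus write $Pv=\varepsilon\xi/\sqrt2+Z$ in law, where $\xi$ is standard Gaussian and independent of $Z$. Condition on $Z$ and apply Lemma 3.4 to $\sqrt2(P\Phi-Pz-Z)/\varepsilon$. Since $R\asymp L^{2d-2}$, this proves (a).

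(b) Let $\Pi^*(\cdot\mid Y)$ be the posterior of $v\sim\Pi$ in the model $Y=G(\mathcal Rv)+\varepsilon W$. Its pushforward is $\Pi_Y^{\rm true}$. A Borel injection preserves total variation, by the Lusin–Souslin theorem. It therefore suffices to compare $\Pi^*(\cdot\mid Y)$ with $\Pi(\cdot\mid Y)$. With $\Delta(v)=G(\mathcal Rv)-v$, their density ratio $f$ satisfies
$$\log f(v)=\varepsilon^{-2}\langle Y,\Delta(v)\rangle+b_1(v)+b_2(Y)$$
for some functions $b_1,b_2$.

Given $Y$, draw $v,v'$ independently from $\Pi(\cdot\mid Y)$. Part (a), with $z=\Delta(v')$, gives
$$\|\Delta(v)-\Delta(v')\|\ge c\varepsilon L^{d-1}$$
except with probability $e^{-cL^{2d-2}}$.

Under $\sigma_0$, the triple $(Y,v,v')$ is jointly Gaussian. Consider an eigendirection of $\mathsf K$ with eigenvalue $k$. Up to a constant, each draw equals $\varepsilon(kW+\sqrt k\,\xi)$ in this direction, with its own independent standard Gaussian $\xi$. So the conditional variance of $W$ given $v,v'$ is $(1+2k)^{-1}\ge1/3$. Given $v,v'$, the variable $\log f(v)-\log f(v')$ is therefore Gaussian, with standard deviation at least $\|\Delta(v)-\Delta(v')\|/(\sqrt3\varepsilon)$. It follows that, for $t>0$,
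$$\mathbb E\,\Pi(|\log f|\le t\mid Y)^2\le\mathbb P(|\log f(v)-\log f(v')|\le2t)\le CtL^{1-d}+e^{-cL^{2d-2}}.$$
One minus the total variation distance equals
$$\int\min(1,f)\,d\Pi(\cdot\mid Y)\le\Pi(|\log f|\le t\mid Y)+2e^{-t}.$$
Taking $t=\log L$ and applying the Cauchy–Schwarz inequality proves (b). ∎

**Remark 2.** By Remark 1, the order $\varepsilon L^{d-1}$ in (a) cannot be increased. Part (a) bounds the misfit $\|G(\mathcal Rv)-v\|$ of every reconstruction map into $\mathcal E_{\rho_1}$, injective or not. Injectivity, which is also assumed in [1, Theorem 3.1], cannot simply be dropped from (b), as constant maps show.

## 4 Reconstruction with an Enlarged Support

We now build a small perturbation that is invisible to harmonic polynomials of degree at most $N$, and at which the linearized response to these polynomials is surjective. The main task is to bound a right inverse by $C^N$. Radial structures with vanishing low-order response were introduced by Ammari, Kang, Lee and Lim [4]. Chesnel, Hyvönen and Staboulis [7] use a fixed point argument, as we do, to construct invisible perturbations.

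Let $\mathcal H_N$ be the harmonic polynomials of degree at most $N$, modulo constants. Let $\mathcal S_N$ be the symmetric forms on $\mathcal H_N$, with the operator norm relative to $\|\cdot\|_D$. A *neutral cell of order $N$* consists of $h\in C_c^\infty(D)$ with $|h|\le1/2$ and a linear map $Q:\mathcal S_N\to C_c^\infty(D)$ such that
$$T_h=0,\qquad dT_h(QA)=A\qquad\text{on }\mathcal H_N.$$
The norm $\|Q\|$ is taken with values in $C^\alpha$.

We write $X\preceq X'$ for $X\le C^NX'$. On polynomials of degree $O(N)$, coefficient norms about fixed points and $L^2$ or supremum norms on fixed balls are all equivalent in this sense.

### 4.1 Correction and insertion of cells

**Lemma 4.1.** *Let $\mathcal V\subset\mathcal S_N$ be a subspace, let $h\in C_c^\infty(D)$ with $|h|\le1/4$, and let $Q:\mathcal V\to C_c^\infty(D)$ be linear. Suppose that $T_{h+QA}\in\mathcal V$ whenever it is defined, and that*
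$$\|dT_hQ-I\|\le1/4,\qquad\|T_h\|\le c\|Q\|^{-2}$$
*on $\mathcal H_N$, for a small absolute constant $c$. Then some $A$ with $\|A\|\le2\|T_h\|$ satisfies $T_{h+QA}=0$ and $\|dT_{h+QA}Q-I\|\le1/2$ on $\mathcal H_N$.*

*Proof.* The first assumption bounds $\|Q\|$ below. On the ball $\|A\|\le2\|T_h\|$ we therefore have $|QA|\le1/4$ and
$$\|dT_{h+QA}Q-dT_hQ\|\le C\|Q\|^2\|A\|\le1/4.$$
Thus $A\mapsto A-T_{h+QA}$ is a $\frac12$-contraction of this ball into itself. ∎

Next, let $h_0$ vanish outside a ball $U\subset D$, with $1/M\le1+h_0\le M$. Suppose that $h_0$ also vanishes on a fixed number of disjoint balls $U_b=B(z_b,a)\subset U$. On $U_b$, the field $E^\Omega_{h_0}u$ has a harmonic potential. Let $\pi_bu\in\mathcal H_k$ be its Taylor polynomial of degree $k$ at $z_b$.

**Lemma 4.2.** *Let $(h,Q)$ be a neutral cell of order $K\ge k$, and let $0<r<1$. Put $h_b=h((\cdot-z_b)/(ra))$ and $\tilde h=h_0+\sum_bh_b$. Given $A_b\in\mathcal S_k$, there is $g\in C_c^\infty(\bigcup U_b)$, linear in $(A_b)$, such that*
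$$\|g\|_{C^\alpha}\le(ra)^{-\alpha}r^{-2k-d}\|Q\|\max_b\|A_b\|,$$
$$\|T^\Omega_{\tilde h}-T^\Omega_{h_0}\|\le Cr^K,\qquad\Big\|dT^\Omega_{\tilde h}g-\sum_bA_b(\pi_b\cdot,\pi_b\cdot)\Big\|\le Cr^K\|g\|_\infty.$$
*Here $A_b$ is measured relative to $\|\cdot\|_{U_b}$, and the last two norms relative to $\|\cdot\|_U$.*

*Proof.* Homogeneous harmonic polynomials of different degrees are orthogonal on concentric balls. Hence the Taylor remainder beyond degree $K$ of a harmonic function $\psi$ has norm at most $r^K\|\psi\|_{U_b}$ on $B(z_b,ra)$.

Let $\|u\|_U\le1$ and $F_b=h_bE^\Omega_{\tilde h}u$. On $U_b$, the field $E^\Omega_{\tilde h}u+\Gamma F_b$ has zero curl and divergence. It thus equals $\nabla u_b$ for a harmonic $u_b$ with $\|u_b\|_{U_b}\le C$, and $E^\Omega_{\tilde h}u=E_{h_b}u_b$ there. Since $T_{h_b}$ vanishes on $\mathcal H_K$,
$$\Big|\int F_b\cdot\nabla\psi\Big|=|T_{h_b}(u_b,\psi)|\le Cr^K\|\psi\|_{U_b}\tag{4.1}$$
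for every $\psi$ harmonic in $U_b$. Together with (2.1), this bounds $T^\Omega_{\tilde h}-T^\Omega_{h_0}$.

The operator $\Gamma_0=(I+\Gamma^\Omega h_0)^{-1}\Gamma^\Omega$ is bounded and symmetric, and $E^\Omega_{\tilde h}u-E^\Omega_{h_0}u=-\Gamma_0\sum_{b'}F_{b'}$. For $f\in L^2(U_b)^d$ we get
$$\int(\nabla u_b-E^\Omega_{h_0}u)\cdot f=\sum_{b'}\int F_{b'}\cdot(\delta_{bb'}\Gamma f-\Gamma_0f).$$
On $U_{b'}$, the field in parentheses on the right is the gradient of a harmonic function. So (4.1) gives
$$\|\nabla u_b-E^\Omega_{h_0}u\|_{L^2(U_b)}\le Cr^K.\tag{4.2}$$

Extend $A_b$ to $\mathcal H_K$ by truncating its arguments at degree $k$ about $z_b$. Relative to $B(z_b,ra)$, its norm is at most $r^{-2k-d}\|A_b\|$. The rescaled map $Q$ gives $g_b$, supported in this ball and with the stated bound, such that $dT_{h_b}g_b=A_b$ on $\mathcal H_K$. For $g=\sum g_b$,
$$(dT^\Omega_{\tilde h}g)(u,u')=\sum_b(dT_{h_b}g_b)(u_b,u_b').$$
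Now use (4.2), and then truncate at degree $K$. Each step costs at most $Cr^K\|g\|_\infty$. ∎

### 4.2 Radial mirrors

Fix $1\le j\le N$ and $\zeta\in D$. If $u_l$ are the homogeneous parts of $u\in\mathcal H_N$ about $\zeta$, put
$$\mathsf M_\zeta u=\sum_{l=1}^j|x-\zeta|^{2-d-2l}u_l.$$
This is the Kelvin transform of the Taylor polynomial of $u$ of degree $j$.

**Lemma 4.3.** *Fix $B(\zeta,4t_0)\subset D$ and put $\mathcal A_\zeta=\{2t_0<|x-\zeta|<3t_0\}$. For $0<\kappa\le C^{-N}$ there is $h\in C_c^\infty(B(\zeta,4t_0))$, vanishing on $\mathcal A_\zeta$, with $\|h\|_{C^\alpha}\preceq\kappa$ and $T_h=0$ on $\mathcal H_N$. For $u\in\mathcal H_N$, we have $E_hu=\nabla u$ outside $B(\zeta,4t_0)$, and*
$$\|E_hu-\nabla(u+\kappa\mathsf M_\zeta u)\|_{L^2(\mathcal A_\zeta)}\preceq\kappa^2\|u\|_D.$$

*Proof.* Translate $\zeta$ to the origin. Let $f$ be radial and let $u$ be harmonic and homogeneous of degree $l$. Direct differentiation gives
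$$-\Gamma(f\nabla u)=\nabla\Big(-l|x|^{2-d-2l}u\int_0^{|x|}f(t)t^{2l+d-3}dt\Big),$$
$$(dT_0f)(u,u)=l(2l+d-2)\|u\|^2_{L^2(|x|=1)}\int_0^\infty f(t)t^{2l+d-3}dt.$$

On any fixed interval, these $N$ moments can be prescribed linearly, with $C^\alpha$ norm $\preceq$ the size of the data. Indeed, take a fixed nonnegative bump times a combination of the monomials $t^{2l+d-3}$. The inverse of the Gram matrix has norm $\preceq1$.

Choose $f=f_1-f_2$, with $f_1$ supported in $(t_0,2t_0)$ and $f_2$ in $(3t_0,4t_0)$. Give both the moments $-1/l$ for $l\le j$ and $0$ for $j<l\le N$. For $u\in\mathcal H_N$ we then have $-\Gamma(f\nabla u)=\nabla\mathsf M_\zeta u$ on $\mathcal A_\zeta$. Also $dT_0f=0$ on $\mathcal H_N$, so $\|T_{\kappa f}\|\preceq\kappa^2$.

Apply Lemma 4.1 to the space of $O(d)$-invariant forms, with $Q$ given by the moment problem on $(3t_0,4t_0)$. We obtain a radial $h$ with $\|h-\kappa f\|_{C^\alpha}\preceq\kappa^2$ and $T_h=0$ on $\mathcal H_N$. The Neumann series gives the estimate on $\mathcal A_\zeta$.

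By rotational invariance, $T_h(u,\psi)=0$ for $u\in\mathcal H_N$ and every $\psi$ harmonic in $B(\zeta,4t_0)$. Taking for $\psi$ a fundamental solution with exterior pole shows that $\Gamma(hE_hu)$ vanishes outside this ball. ∎

We call such an $h$ a *mirror*. Mirrors in disjoint balls do not interact on $\mathcal H_N$. Their sum $h_0$ has $T_{h_0}=0$ there, and inside each ball the field is that of the single mirror.

The dual of $\mathcal S_N$ consists of the symmetric tensors $\mathsf A(x,y)=\sum a_{ii'}\phi_i(x)\phi_{i'}(y)$, with $l_i,l_{i'}\le N$. Put
$$\beta=\nabla_x\nabla_y\mathsf A,\qquad\beta_\zeta=\nabla_x\nabla_y(\mathsf M_\zeta\otimes I+I\otimes\mathsf M_\zeta)\mathsf A.$$
Lemma 4.3 gives
$$\sum a_{ii'}E_{h_0}\phi_i(x)\,E_{h_0}\phi_{i'}(y)^T=\begin{cases}\beta,&x,y\text{ outside all the balls},\\ \beta+\kappa\beta_\zeta+e_\zeta,&x,y\in\mathcal A_\zeta.\end{cases}\tag{4.3}$$
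The error $e_\zeta$ is harmonic in each variable and has $L^2$ norm $\preceq\kappa^2\|\mathsf A\|$.

**Lemma 4.4.** *There are finitely many disjoint balls $U_b=B(z_b,a)\subset D$, independent of $N$, with the following property. Let $N$ be large, $k=\lfloor N/1000\rfloor$ and $0<\kappa\le C^{-N}$. There is $h_0\in C_c^\infty(D)$, vanishing on these balls, with $\|h_0\|_{C^\alpha}\preceq\kappa$ and $T_{h_0}=0$ on $\mathcal H_N$, such that every $A\in\mathcal S_N$ can be written as*
$$A=\sum_bA_b(\pi_b\cdot,\pi_b\cdot),\qquad A_b\in\mathcal S_k,\quad\|A_b\|\preceq\kappa^{-1}\|A\|,$$
*with $A_b$ linear in $A$.*

*Proof.* Put $j=\lfloor k/5\rfloor$. We measure the $i$-jet of $F$ at $z$ by $\sum_{|\gamma|\le i}|\partial^\gamma F(z)|/\gamma!$. A *grid* is a product of $d$ sets, each containing $20000d$ real numbers. For a fixed grid $Z$ and a polynomial $F$ of degree at most $2N$,
$$\|F\|\preceq\text{the largest }(j-1)\text{-jet of }F\text{ on }Z.\tag{4.4}$$
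To see this in one variable, put $e=\lfloor(j-1)/d\rfloor$ and $\omega(x)=\prod_z(x-z)$. Since $20000de>2N$, the function $F/\omega^e$ is the sum of its principal parts. Cauchy's estimates bound their coefficients by $C^N$ times the jets of order less than $e$. Applying this in each variable gives (4.4).

Place mirrors in disjoint balls centred at the points $\zeta$ of a grid $Z_*$. Choose a grid $Z_\zeta$ in each $\mathcal A_\zeta$, and a grid $Z_0$ outside the closures of all the balls. The points $z_b$ are those of $Z_0$ and of the grids $Z_\zeta$. Take $a$ so small that the balls $U_b$ are disjoint and stay in their respective regions.

By duality it suffices to prove $\|\mathsf A\|\preceq\mu/\kappa$, where $\mu=\max_b\|(\pi_b\otimes\pi_b)\mathsf A\|$. Passing to Hilbert norms costs only powers of $N$ and provides a linear right inverse. Since $4j\le k-1$, the left side of (4.3) has $4j$-jets $\preceq\mu$ at all the points $(z_b,z_b)$.

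Apply (4.4) on $Z_0$ to the polynomials $z\mapsto\partial^\gamma\beta(z,z)/\gamma!$, for $|\gamma|\le3j$. It shows that $\beta$ has $3j$-jets $\preceq\mu$ at every point $(z,z)$ with $z\in D$. By (4.3), $\beta_\zeta$ therefore has $3j$-jets
$$\preceq\mu':=\mu/\kappa+\kappa\|\mathsf A\|$$
at the points $(z,z)$ with $z\in Z_\zeta$.

Let $\mathsf D_x=(x-\zeta)\cdot\nabla_x$, and define $\mathsf D_y$ likewise. Put $p(t)=\prod_{l=1}^j(t+l+d-2)/j!$. Apply $p(\mathsf D_y)$ to
$$(x-\zeta)^T\beta_\zeta\,(y-\zeta)=\mathsf D_x\mathsf D_y(\mathsf M_\zeta\otimes I+I\otimes\mathsf M_\zeta)\mathsf A.$$
Each of its $j$ factors costs one order of the jet and a factor $Cj$. After division by $j!$, the result has $2j$-jets $\preceq\mu'$. Moreover, $p(\mathsf D_y)$ annihilates the second summand, whose degrees in $y-\zeta$ are $2-d-l$ with $1\le l\le j$. What remains is the Kelvin transform in $x$ of
$$\widehat{\mathsf A}=\sum_{l=1}^j\sum_{l'=1}^N(2-d-l)\,l'\,p(l')\,\mathsf A_{ll'},$$
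where $\mathsf A_{ll'}$ are the bihomogeneous parts of $\mathsf A$ about $(\zeta,\zeta)$. All the multipliers have modulus at least one.

The Kelvin transform is a fixed analytic change of variables times a fixed analytic factor, so it changes these jets by factors $\preceq1$. Hence $\widehat{\mathsf A}$ has $2j$-jets $\preceq\mu'$ at $(z^*,z)$, where $z^*$ is the inverted point. Its degree in $x$ is at most $j$. The coefficient of each monomial in $x$ therefore has $j$-jets $\preceq\mu'$ on $Z_\zeta$. By (4.4),
$$\|\mathsf A_{ll'}\|\preceq\mu',\qquad1\le l\le j,\quad l'\ge1.$$

Consequently, the coefficient in $\beta$ of each monomial in $y$ has $(j-1)$-jets $\preceq\mu'$ on $Z_*$. A last application of (4.4) gives $\|\mathsf A\|\preceq\|\beta\|\preceq\mu/\kappa+\kappa\|\mathsf A\|$. The last term is absorbed when $\kappa\le C^{-N}$. ∎

### 4.3 Neutral cells of every order

**Lemma 4.5.** *For each $N$ there is $C_N$ such that, for every $s\ge2$, some neutral cell of order $N$ has $\|h\|_{C^\alpha}\le e^{-s}$ and $\|Q\|\le C_Ne^s$.*

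*Proof.* We use mirrors with $j=1$. We claim that $\mathsf A=0$ if $\operatorname{tr}\beta(z,z)\equiv0$ and $\operatorname{tr}\beta_\zeta(z,z)\equiv0$ for every $\zeta\in D$. With $\tau(w)=\operatorname{tr}\beta(\zeta,\zeta+w)$, the second condition reads
$$|w|^2\tau(w)=d\,w^T\beta(\zeta,\zeta+w)w.\tag{4.5}$$
The rows of $\beta(\zeta,\cdot)$ are gradients of harmonic functions. Applying $\Delta_w$ to (4.5) thus gives
$$(2d+4w\cdot\nabla)\tau=2d(1+w\cdot\nabla)\tau.$$
If $d\ge3$, then $\tau$ is constant, and $\tau(0)=0$. If $d=2$, then $\operatorname{tr}\beta=2F(x,y)+2F(y,x)$, where $F=\partial_x\bar\partial_y\mathsf A$ is holomorphic in $x$ and antiholomorphic in $y$. Since $F$ vanishes on the diagonal, it vanishes identically.

In both cases $\tau=0$. By (4.5), $\partial_t\partial_{t'}\mathsf A(x+tw,x+t'w)=0$ on every line. Thus $2\mathsf A(x,y)=\mathsf A(x,x)+\mathsf A(y,y)$, which gives $\beta=0$ and proves the claim.

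By finite dimensionality, finitely many centres $\zeta$ suffice in the claim. Place disjoint mirrors at these centres and call their sum $h$. The functions $\operatorname{tr}\beta(z,z)$ and $\operatorname{tr}\beta_\zeta(z,z)$ range over finite-dimensional spaces of analytic functions. They are therefore detected by finitely many fixed test functions, supported outside the balls and in $\mathcal A_\zeta$ respectively. By (2.1) and (4.3), for small $\kappa$ one of these test functions $g$ satisfies $|\langle dT_hg,\mathsf A\rangle|\ge c_N\kappa\|\mathsf A\|$. Duality gives a right inverse of norm at most $C_N/\kappa$. Take $\kappa$ to be a small multiple of $e^{-s}$. ∎

**Proposition 4.6.** *There is $\lambda=\lambda(d,\alpha)$ such that, for all $N\ge1$ and $s\ge2$, some neutral cell of order $N$ satisfies*
$$\|h\|_{C^\alpha}\le e^{-s},\qquad\|Q\|\le\exp(\lambda N+s\sqrt N).$$

*Proof.* We use induction on $N$, for all $s$ simultaneously. Put $k=\lfloor N/1000\rfloor$ and $K=10k$. Fix $N_0$ so that, for $N\ge N_0$, Lemma 4.4 applies and $d+\alpha+\alpha\sqrt K\le k$. For large $\lambda$, Lemma 4.5 covers $N<N_0$.

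Let $N\ge N_0$. Apply Lemma 4.4 with $\kappa=e^{-s}C^{-N}/3$, so that $\|h_0\|_{C^\alpha}\le e^{-s}/3$. Set
$$X=2\lambda K+2s\sqrt K,\qquad r=e^{-X/k},\qquad s'=s+\log3+\alpha\log\frac1{ra}.$$
The induction hypothesis provides a cell of order $K$ with parameter $s'$. Insert it in each $U_b$ by Lemma 4.2. The resulting $\tilde h$ has $C^\alpha$ norm at most $2e^{-s}/3$.

The composite map $\tilde Q:A\mapsto(A_b)\mapsto g$ satisfies
$$\log\|\tilde Q\|\le C'N+\lambda K+2s\sqrt K+(2k+d+\alpha+\alpha\sqrt K)\frac Xk,$$
where $C'$ does not depend on $\lambda$. Taking $\lambda$ so large that $\lambda K\ge C'N$ gives $\|\tilde Q\|\le e^{4X}$. Since $r^K=e^{-10X}$, we have on $\mathcal H_N$
$$\|T_{\tilde h}\|\le Ce^{-10X},\qquad\|dT_{\tilde h}\tilde Q-I\|\le Ce^{-6X}.$$

For large $\lambda$, Lemma 4.1 applies. It gives $h$ with $T_h=0$ on $\mathcal H_N$ and $\|h-\tilde h\|_{C^\alpha}\le Ce^{-6X}\le e^{-s}/3$. The map $Q=\tilde Q(dT_h\tilde Q)^{-1}$ is a right inverse of norm at most $e^{5X}$. Finally, $K\le N/100$ implies $5X\le\lambda N+s\sqrt N$. ∎

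### 4.4 The reconstruction map and its posterior

From now on, $N=\lceil3L/\log(1/\rho)\rceil$, as in Remark 1.

**Proposition 4.7.** *There is $\rho_0=\rho_0(d,\alpha)>0$ such that the following holds for $\rho\le\rho_0$ and small $\varepsilon$. If $\sigma\in\Sigma_\rho$, $v\in\mathbb V_N$ and $\|v-G(\sigma)\|\le\varepsilon^{0.9}$, then there is $f\in C_c^\infty(B_{1/4})$, affine in $v$, with*
$$\|f\|_{C^\alpha}\le\tfrac12e^{-L^{1/3}},\qquad\|G(\sigma+f)-v\|\le\tfrac12\varepsilon^{3/2}.$$

*Proof.* We use Lemma 4.2 with $\Omega=D$, $U=B_{1/4}$, $h_0=\sigma-1$ and the single ball $U_1=B(2ae_1,a)$. Here $a$ is small and $\rho\le a^2$. We first show that the Taylor polynomial $\pi_1u$ nearly determines the low-order boundary coefficients of $u$.

Let $u=\sum u_i\phi_i$ have unit norm in $L^2(\partial D)$. In $\rho<|x|<1$, the potential of $E^D_{h_0}u$ is
$$\tilde u=\sum_i(p_i+q_i|x|^{2-d-2l_i})\phi_i,\qquad p_i+q_i=u_i,\qquad q_i=-\frac{(G(\sigma)u)_i}{2l_i+d-2}.$$
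By (2.2), $|q_i|\le C\rho^{l_i}$ and $|p_i|\le C$. Consider the entire map
$$\Psi(t,\omega)=2e^t\Big(\cos|\omega|,\ \frac{\sin|\omega|}{|\omega|}\,\omega\Big),\qquad(t,\omega)\in\mathbb R\times\mathbb R^{d-1}.$$
Since $\rho\le a^2$, the terms of degree $l$ in the series for $\tilde u(a\Psi)$ are bounded by $C_ae^{C\varrho}(Cae^{C\varrho})^l$ on the complex ball of radius $\varrho$, with $C=C(d)$. So $\tilde u(a\Psi)$ is holomorphic and bounded by $C_a$ on the ball of radius $c\log(1/a)$.

On the real ball of radius $4$, its Taylor polynomial of degree $k$ therefore has error at most $C_a(C_1/\log(1/a))^k$. Modulo constants, this polynomial depends linearly on $\pi_1u$, with norm at most $C_aC_1^k$. Here $C_1$ depends only on $d$, because $\Psi$ does not depend on $a$.

The image of that real ball under $a\Psi$ contains the spheres of radii $2a$ and $2ae$. Integration against $\phi_i$ on these spheres recovers $u_i=p_i+q_i$, with a loss of at most $Ca^{-N}$ for $l_i\le N$. We obtain linear functionals $\ell_i$ on $\mathcal H_k$, for $l_i\le N$, with
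$$\|\ell_i\|\le C_aa^{-N}C_1^k,\qquad|\ell_i(\pi_1u)-u_i|\le C_aa^{-N}\Big(\frac{C_1}{\log(1/a)}\Big)^k.\tag{4.6}$$

Now choose the parameters in the following order.

1. Take $\varsigma>0$ with $\varsigma(100\lambda+2\log C_1)\le0.01$. Put $k=\lfloor\varsigma L\rfloor$, $K=100k$ and $r=\varepsilon^{2/K}$. Then $r$ is bounded away from zero and $r^{-2k}=\varepsilon^{-0.04}$.
2. Take $a<1/12$ so small that $(C_1/\log(1/a))^\varsigma\le e^{-3}$.
3. Put $\rho_0=a^{600}$. Then $a^{-2N}\le C\varepsilon^{-0.01}$, and the error in (4.6) is at most $\varepsilon^2$.

Let $A$ be the projection of $v-G(\sigma)$ onto $\mathbb V_N$, and put $A_1=\sum A_{ii'}\ell_i\otimes\ell_{i'}$. By (4.6), the matrix of $A_1(\pi_1\cdot,\pi_1\cdot)$ is within $\varepsilon^2$ of $A$ in $\mathbb H$.

Insert the cell of order $K$ from Proposition 4.6, with $s=2L^{1/3}$. The rescaled cell $h_1$ has $C^\alpha$ norm $O(e^{-2L^{1/3}})$. Since $s\sqrt K=o(L)$, the function $g$ associated with $A_1$ satisfies
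$$\|g\|_{C^\alpha}\le\varepsilon^{0.9-0.06-o(1)}\le\varepsilon^{0.8}.$$
Form norms relative to $B_{1/4}$ control the norm of $\mathbb H$, because $\sum_i\|\phi_i\|^2_{B_{1/4}}<\infty$. Lemma 4.2 and the Lipschitz continuity of $dT^D$ now give
$$\|G(\sigma+h_1+g)-G(\sigma)-A\|\le C(\varepsilon^2+\|g\|_\infty^2)\le C\varepsilon^{1.6}.$$
As $\|G(\sigma)+A-v\|\le\varepsilon^2$, we may take $f=h_1+g$. ∎

**Theorem 4.8 (Merging of the two posteriors).** *Let $d\ge2$ and $\rho\le\rho_0$, and let $\Pi$ be the Gaussian prior of Remark 1. For small $\varepsilon$ there is an injective Borel map $\mathcal R:\mathbb V_N\to\mathcal E_{1/2}$, depending on $\varepsilon$, with the following properties.*

- *(a) Every value of $\mathcal R$ differs from a member of $\Sigma_\rho$ by a smooth function of $C^\alpha$ norm at most $e^{-L^{1/3}}$.*
- *(b) Uniformly in $\sigma_0\in\Sigma_\rho$, as $\varepsilon\to0$,*
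$$\mathbb E_{\sigma_0}\Pi\big(\|G(\mathcal Rv)-v\|>\varepsilon^{3/2}\mid Y\big)\to0,\qquad\mathbb E_{\sigma_0}\|\Pi^{\rm two}_Y-\Pi^{\rm true}_Y\|_{TV}\to0.$$

*Proof.* By (2.2), $G(\Sigma_\rho)$ has a finite $\varepsilon$-net $G(\sigma_1),G(\sigma_2),\dots$. If $v$ is within $\varepsilon^{0.9}$ of the net, take the first such $\sigma_i$ and put $\mathcal R_0v=\sigma_i+f$, with $f$ from Proposition 4.7.

Otherwise put $\mathcal R_0v=\sigma_\dagger=1+e^{-2L^{1/3}}\chi$, where $\chi\ge0$ is a fixed nonzero radial bump in $0.4<|x|<0.5$. For $l_j=\lceil\sqrt L\rceil$, the dual variational principle gives
$$G(\sigma_\dagger)_{jj}\ge\int(1-1/\sigma_\dagger)|\nabla\phi_j|^2\ge ce^{-2L^{1/3}}(0.4)^{2l_j}.$$
By (2.2), the distance from $G(\sigma_\dagger)$ to $G(\Sigma_\rho)$ is therefore at least $e^{-C\sqrt L}\gg\varepsilon^{0.9}$.

To make the map injective, choose a Borel injection $\iota:\mathbb V_N\to[0,1]$ and a nonzero bump $\chi'$ in $0.3<|x|<0.4$. Put $\mathcal Rv=\mathcal R_0v+\varepsilon^2\iota(v)\chi'$. This changes the DtN operator by $O(\varepsilon^2)$, and (a) holds.

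Write $G_0=G(\sigma_0)$, $F=G\circ\mathcal R$ and
$$\ell(x)=\exp\Big(\frac{\langle W,x-G_0\rangle}\varepsilon-\frac{\|x-G_0\|^2}{2\varepsilon^2}\Big).$$
The two posteriors are the pushforwards of the normalizations of $\ell(v)\Pi(dv)$ and $\ell(Fv)\Pi(dv)$. With probability tending to one,
$$|\langle W,x-x'\rangle|\le L^d(\|x-x'\|+\varepsilon^2)\quad\text{for all }x,x'\in\mathbb V_N\cup G(\mathcal E_{1/2}).$$
Indeed, the entries of $W$ of degree at most $CL$ have norm $O_P(L^{d-1})$. By (2.2), the supremum of the remaining contribution has expectation at most $\varepsilon^2$ for large $C$. We work on this event.

Let $\mathcal N=\{v\in\mathbb V_N:\|v-G_0\|\le\varepsilon^{0.95}\}$. On $\mathcal N$ we have $\|Fv-v\|\le\varepsilon^{3/2}$, and hence
$$|\log\ell(Fv)-\log\ell(v)|\le2L^d\varepsilon^{1/2}+2\varepsilon^{0.45}\to0.$$
Outside $\mathcal N$, both $v$ and $Fv$ are at distance at least $\varepsilon^{0.95}/2$ from $G_0$. Both likelihoods are then at most $\exp(-\varepsilon^{-0.1}/10)$. On the other hand,
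$$\int_{\mathcal N}\ell\,d\Pi\ge e^{-3L^d}\,\Pi(\|v-G_0\|\le\varepsilon)\ge e^{-CL^{2d-1}}.$$
So both normalized measures concentrate on $\mathcal N$, where their density ratio tends uniformly to one. This proves (b). ∎

## 5 Conclusion

We have examined whether the Bayes formula of [1, Theorem 3.1] can hold asymptotically with the physical forward map of EIT. For $d\ge3$ and reconstructions confined to the original support, it cannot, unless the Gaussian first stage gives up a power of $\varepsilon$ in its uniform rate. For shallow supports the obstruction persists in every dimension $d\ge2$, under any interior enlargement. For deep supports it is removed by a vanishingly small perturbation outside the support.

These results do not contradict the contraction theorem of [1], and they are not lower bounds for the error in the conductivity. They are proved for concentric balls and the noise model $\mathbb H_0$. The map in Theorem 4.8 is an existence result with a very small $\rho_0$, and we do not propose it as an algorithm. We have not located the transition between deep and shallow supports, nor decided whether Theorem 3.5(i) extends to the plane.

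## References

[1] A. Abhishek, S. Arya and M. Gupta. An efficient Bayesian framework for uncertainty quantification in nonlinear imaging inverse problems. arXiv:2607.10817, 2026.

[2] K. Abraham and R. Nickl. On statistical Calderón problems. *Math. Stat. Learn.* 2, 2019.

[3] G. S. Alberti, S. Sanna and M. Santacesaria. Inverse problems with a single random experiment. arXiv:2612.13517, 2026.

[4] H. Ammari, H. Kang, H. Lee and M. Lim. Enhancement of near cloaking using generalized polarization tensors vanishing structures. Part I: The conductivity problem. *Comm. Math. Phys.* 317, 2013.

[5] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.

[6] C. I. Cârstea. A note on several inverse problems with generally random coefficients. arXiv:2605.20004, 2026.

[7] L. Chesnel, N. Hyvönen and S. Staboulis. Construction of invisible conductivity perturbations for the point electrode model in electrical impedance tomography. *SIAM J. Appl. Math.* 75, 2015.

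[8] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[9] M. Hauck, C. Ma and D. Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

[10] B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2011.

[11] G. Koers, B. Szabó and A. van der Vaart. Linear methods for non-linear inverse problems. arXiv:2411.19797, 2024.

[12] V. Maiorov and J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.* 15, 1999.

[13] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.

[14] L. Sarieddine and R. Jimenez. Singular value counts and metric entropy in Calderón's inverse conductivity problem. arXiv:2611.37652, 2026.

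[15] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
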